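# Latency Limits of Intermittent Connectivity with Heterogeneous Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots with maximum speeds $v_1\ge\dots\ge v_n$ and communication radii $r_i$ carry data between task locations. We ask for the smallest worst-case delay, or latency, that any choice of trajectories can guarantee between all pairs of locations. On a segment of length $L>2\sum r_i$ with tasks at both ends, the answer is exactly $\min_k (k+2)(L-2\sum r_i)/(v_1+\dots+v_k)$. On a cycle with tasks everywhere, half of this value is a lower bound, which is asymptotically tight as the minimizing $k$ grows. We then treat convex regions, evenly spread tasks and spaces of uniform volume growth, for teams that cover a small fraction of the environment at rest. There we give a closed formula that is correct up to constant factors in the latency and in $\sum r_i$. For the whole unit cube of dimension $d\ge2$ it reduces to $1/\sum v_ir_i^{d-1}$. The lower bounds hold for arbitrary trajectories, and the strategies are planned off line.

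## I. Introduction

A team that is too small to form a permanent network can still connect a set of tasks over time, by carrying data and handing them over at meetings [1]–[3]. Aragues, Dimarogonas, Guallar and Sagues [1] do this with heterogeneous robots on a cycle of length $L$ through the tasks. Their distributed method converges to regions that all robots cross in the same time,
$$t_\star=\frac{L-2\sum_i r_i}{\sum_i v_i}.$$
With balanced orientations, every point is revisited with period $2t_\star$. Their benchmark is a single robot with the summed speeds and radii of the team. This leaves open how long data must take to get from one task to another, and whether a different motion would do better.

For revisiting times alone, partitioning a segment is not always optimal. It was conjectured to be so in [4] and refuted in [5], and the loss can approach a factor of two [6]. With different radii, the optimum is known for equal speeds and, on a segment, for two robots [7]. These works do not require data to travel.

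Latency is studied for perimeter surveillance in [8]. The closest lower bound we know is that of Pasqualetti, Franchi and Bullo [9]. They minimize latency for identical robots on a chain, among trajectories that respect a given partition, and they describe general environments as open. Delivery of a single message by robots of different speeds, from given positions, is treated in [10]. There, robots need not come back for the next message. Bounds on the age of samples that data mules bring to one sink appear in [11].

We allow arbitrary trajectories: robots may cross, stop, change partners and move aperiodically. Our contributions are:

- $(i)$ the exact optimal latency on a segment with tasks at both ends, and a proof that no strategy delivers fresh data between the ends at a long-run rate above $1/(2t_\star)$;
- $(ii)$ a lower bound for cycles with tasks everywhere, which puts the balanced regime of [1] within a factor $(n+4)/(n+2)$ of optimal when no speed is below $\sum v_i/(n+2)$;
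- $(iii)$ a formula for the optimal latency in uniform environments of any dimension, up to constant factors in the latency and the total radius, for teams that cover a small fraction of the environment at rest;
- $(iv)$ for such teams, a proof that capabilities add up when a whole square or cube is served, and an example with finitely many tasks where they fail to by a polynomial factor.

Some ideas are borrowed. The one-dimensional strategy is the steady state of [1], with slow robots parked. Its lower bound uses the accounting behind Little's law [12]. Grouping vehicles by geometrically growing total speed comes from vehicle routing [13]. The formula in $(iii)$ is analogous to Dudley's entropy sum [14].

## II. Notation and Problem Description

Robots move in a geodesic metric space $X$, which contains a set $P$ of at least two *tasks*. They have speeds $v_1\ge\dots\ge v_n>0$ and radii $r_i\ge0$. A *strategy* consists of $v_i$-Lipschitz trajectories $p_i:[0,\infty)\to X$, with free initial positions.

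The *zone* of robot $i$ is the closed ball $B(p_i(t),r_i)$. Two robots are in *contact* when their zones intersect. Exchanges are instantaneous and memory is unlimited.

**Definition II.1 (Journeys and latency).** A *journey* from $x$ to $y$ consists of robots $i_1,\dots,i_q$ and times $\tau_0\le\dots\le\tau_q$ such that:

- $x$ is in the zone of $i_1$ at the *departure* time $\tau_0$;
- $i_j$ and $i_{j+1}$ are in contact at time $\tau_j$;
- $y$ is in the zone of $i_q$ at the *arrival* time $\tau_q$.

Robot $i_j$ *carries* the journey during $[\tau_{j-1},\tau_j]$. The *latency* of a strategy is the least $A$ such that, for all $x,y\in P$ and $t\ge0$, some journey from $x$ to $y$ takes place within $[t,t+A]$. A journey is *fresh* if no journey between the same points departs strictly later and arrives no later.

A robot that appears twice in a journey can keep the data in between, so we take the robots to be distinct. By compactness, the extremal times used below are attained.

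**Problem II.1.** Determine the infimum $A^\star$ of the latency over all strategies.

We write
$$V_k=v_1+\dots+v_k,\qquad w_k=v_k/V_k,\qquad R=r_1+\dots+r_n .$$
The sequence $w_k$ is decreasing, and $w_k\le1/k$.

### A. Segments and Cycles

For a length $L>2R$, let
$$t_k=\frac{L-2R}{V_k},\qquad u=\max_k\frac{V_k}{k+2}.$$
Thus $t_n=t_\star$, and
$$\min_k(k+2)t_k=\frac{L-2R}{u},\qquad \sum_i(v_i-u)_+=\max_k(V_k-ku)=2u. \tag{1}$$

### B. Environments with a Profile

Let $h:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and positive on $(0,\infty)$. Put $g(\rho)=\rho h(\rho)$. Informally, $g(\rho)$ is the fraction of the environment inside a ball of radius $\rho$, and $h(\rho)$ is the fraction swept when the ball moves a unit distance.

**Definition II.2 (Profile).** The pair $(X,P)$ has *profile* $h$, with constant $\kappa\ge2$, if:

- **(P1)** $g(2\rho)\le\kappa g(\rho)$ for all $\rho$.
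- **(P2)** Whenever finitely many $\ell_i,s_i\ge0$ satisfy $\sum\ell_ih(s_i)\ge\kappa$, there are curves starting in $P$, of lengths at most $\ell_i$, whose closed $s_i$-neighborhoods cover $P$.
- **(P3)** Every closed path-connected set containing $P$ carries a Borel probability measure $\mu$ with $\mu(B(x,\rho))\le\kappa g(\rho)$ for all $x\in X$ and all $\rho$.

A set of $l$ points in $[0,1]^d$ is *$\theta$-spread*, for $0<\theta\le1$, if it contains at least $\max(2,\theta l)$ points at mutual distances at least $\theta l^{-1/d}$. Regular grids are examples.

**Proposition II.1 (Examples of profiles).**

- $(a)$ Let $P=X$ be compact, and let $g$ satisfy (P1) with constant $\kappa_0$. Suppose a probability measure satisfies $g(\rho)/\kappa_0\le\mu(B(x,\rho))\le\kappa_0g(\rho)$ for all $x$ and all $\rho\le\operatorname{diam}X$. Then $h$ is a profile, with $\kappa=\kappa(\kappa_0)$.
- $(b)$ Let $P=X\subset\mathbb R^d$ be a convex body, and let $L_1\ge\dots\ge L_d$ be the sides of an enclosing box of least volume. Then $h(\rho)=L_1^{-1}\prod_{j\ge2}\min(1,\rho/L_j)$ is a profile, with $\kappa=\kappa(d)$.
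- $(c)$ Let $P$ consist of $l$ points of $X=[0,1]^d$, $d\ge2$, and put $\delta=l^{-1/d}$. Then $h(\rho)=\max(\rho,\delta)^{d-1}$ satisfies (P1) and (P2) with $\kappa=\kappa(d)$. If $P$ is $\theta$-spread, (P3) holds with $\kappa=\kappa(d,\theta)$.

*Proof:* See Appendix A.

Given a profile and a team, define
$$\rho_k=g^{-1}(w_k),\qquad \Lambda_k=\frac1{h(\rho_k)},\qquad a_k=\frac{\Lambda_k}{V_k}=\frac{\rho_k}{v_k},$$
$$S_k=\sum_{i\le k}v_ih(r_i),\qquad \eta=\sum_ig(r_i).$$
Up to constants, $\Lambda_k$ is the length of a tour passing within $\rho_k$ of every task, and $S_k$ is the sweeping rate of the $k$ fastest robots. The number $\eta$ measures what the team covers at rest. The central quantity is
$$F(z)=\min_{1\le K\le n}\Big\{\frac1{S_K}+\sum_{k\le K}w_k\,\frac{(\Lambda_k-z)_+}{V_k}\Big\}. \tag{2}$$
For $z=2R$, each quotient in the sum has the form of $t_\star$, for the speeds of a subteam and a coarse tour.

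In the proofs we use the variant
$$\Phi(\sigma)=\min_K\Big\{\frac1{S_K}+\sum_{k\le K,\ \rho_k<\sigma}w_ka_k\Big\},\qquad \sigma(z)=\inf\{\rho>0:zh(\rho)\ge1\},$$
where $\inf\emptyset=\infty$. Since $\Lambda_k>z$ if and only if $\rho_k<\sigma(z)$,
$$\tfrac12\Phi(\sigma(2z))\le F(z)\le\Phi(\sigma(z)). \tag{3}$$
Below, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

## III. Strategies for Heterogeneous Robots

**Algorithm III.1 (Park and Bounce).** Fix $k\le n$, with $k$ even in the case of a cycle. Park the robots $i>k$ with their zones end to end, covering the final part of $[0,L]$. Divide the rest into regions of lengths $v_it_k+2r_i$, $i\le k$, in any order. Each robot $i\le k$ moves its zone between the two ends of its region at full speed. All start at an end, with consecutive robots heading in opposite directions.

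On a cycle, the choice $k=n$ gives the balanced regime of [1].

The second strategy is built from a broadcast that starts at a task $o$. The point $o$ is *informed* at time 0. Any other point is informed once it has been in the zone of a robot holding the message.

A *pass* by a set $G$ of robots, with target radii $s_i$, uses the curves of (P2) for
$$\ell_i=v_i\tau,\qquad \tau=\kappa\Big/\sum_{i\in G}v_ih(s_i). \tag{4}$$
From time 0, each robot waits at the point nearest to the start of its curve, among the points that will be informed before the pass. When the pass begins, it goes to its curve and follows it.

**Algorithm III.2 (Relay, Carry and Sweep).** Assume (P1), (P2), $\eta\le1$ and $S_n>0$. Put $\sigma=\sigma(R/(6\kappa))$, which is positive because $Rh(0)\le\eta$. Let $K$ attain $\Phi(\sigma)$, and let $J$ be the first index with $S_J\ge\frac23S_K$.

If $S_1\ge S_K/3$, robot 1 follows a curve of length at most $\kappa/h(r_1)$ given by (P2), whose start is $o$, and we go to Step 5. Otherwise:

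1. *Roles.* Split $\{2,\dots,n\}$ into residue classes modulo 3. Give robot $i$ the weight $v_ih(r_i)$ if $i\le J$, and zero otherwise. The *sweepers* are a class of largest weight, and the *relays* are a class of largest total radius. If these coincide, split that class into two parts whose total radii differ by at most $\max r_i$; the heavier part sweeps and the other relays. The *carriers* are robot 1 and a remaining class.
2. *Relays.* If $\sigma\le\rho_1$, take from (P2) a curve of length at most $\kappa/h(\sigma)$ that passes within $\sigma$ of every task. Park the relays end to end along it, and let $o$ be its start. If $\sigma>\rho_1$, let $o$ be any task.
3. *Carriers.* Set $k_0=0$ and $k_1=1$. Let $k_{j+1}$ be the first index in $\{1,\dots,J\}$ with $V_{k_{j+1}}\ge6V_{k_j}$, while one exists. If $k_p$ is the last, set $k_{p+1}=J$. For $j=1,\dots,p$, if $\rho_{k_{j+1}}<\sigma$, the carriers in $(k_{j-1},k_j]$ make a pass with target radius $\rho_{k_{j+1}}$.
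4. *Sweepers.* The sweepers with $i\le J$ make a pass with target radii $r_i$.
5. *Repetition.* Run this motion forward and backward in time, alternately, forever.

## IV. Main Results

The proofs are in Appendix G. They rely on Sections V and VI.

**Theorem IV.1 (Segments).** Let $X=[0,L]$, $\{0,L\}\subseteq P$ and $L>2R$.

$(i)$ The optimal latency is
$$A^\star=\min_{1\le k\le n}\frac{(k+2)(L-2R)}{V_k},$$
and Algorithm III.1 attains it. The lower bound holds for any two tasks at distance $L$ in any $X$.

$(ii)$ The choice $k=n$ is optimal if and only if $v_n\ge V_n/(n+2)$.

$(iii)$ Under any strategy, the fresh journeys from $0$ to $L$ that arrive by time $H$ have at most
$$\frac H{2t_\star}+\frac{nL}{2(L-2R)}$$
distinct departure times. Algorithm III.1 with $k=n$ provides one every $2t_\star$.

**Theorem IV.2 (Cycles).** Let $P=X$ be a cycle of length $L>2R$, and let $n\ge2$. Then
$$\tfrac12\min_k(k+2)t_k\ \le\ A^\star\ \le\ \tfrac12\min_{k\text{ even}}(k+4)t_k .$$
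If some $k^\star\ge2$ attains the left minimum, the two sides differ by a factor of at most $1+2/(k^\star-1)$. If $n$ is even and $v_n\ge V_n/(n+2)$, Algorithm III.1 with $k=n$ is within a factor $(n+4)/(n+2)$ of optimal.

**Theorem IV.3 (Environments with a profile).** There are $c,C>0$, depending only on $\kappa$, such that every environment with a profile and every team with $\eta\le c$ satisfy
$$c\,F(CR)\ \le\ A^\star\ \le\ C\,F(cR).$$
The upper bound is achieved by Algorithm III.2 and does not use (P3).

The constants do not depend on $n$ or on the ratios between speeds or radii. In the next two cases the slack in the argument of $F$ disappears.

**Corollary IV.1 (A whole square or cube).** If $P=X=[0,1]^d$, $d\ge2$, and $\sum r_i^d\le c$, then
$$A^\star\asymp\frac1{\sum_iv_ir_i^{d-1}},$$
with constants depending only on $d$.

**Corollary IV.2 (Finitely many tasks).** Let $P$ consist of $l$ points of $X=[0,1]^d$, $d\ge2$. Put $\delta=l^{-1/d}$ and assume $\sum r_i\max(r_i,\delta)^{d-1}\le c$. If $P$ is $\theta$-spread, then
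$$A^\star\asymp\min_K\Bigg\{\frac1{\sum_{i\le K}v_i\max(r_i,\delta)^{d-1}}+\sum_{k\le K}\frac{v_k}{V_k^2}\Big(\min\Big(\frac{V_k}{v_k},l\Big)^{1-1/d}-R\Big)_+\Bigg\},$$
with constants depending only on $d$ and $\theta$. The upper bound holds for every set of $l$ tasks, with constants depending only on $d$.

## V. Performance on Segments and Cycles

**Proposition V.1 (Park and Bounce).** Algorithm III.1 has latency $(k+2)t_k$ on a segment with tasks at both ends. On a cycle, its latency is at most $(k/2+2)t_k$.

*Proof:* See Appendix B.

For the converse, a small latency forces frequent fresh journeys. These cannot share a robot, and a robot can make progress at full speed for only half of the time.

**Lemma V.1 (Budget for fresh journeys).** Consider $N$ fresh journeys from a point to another at distance $L$. Suppose they take place within $[0,H]$, have distinct departure times, and last $D_1,\dots,D_N$. For every $\nu\ge0$,
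$$\sum_{j=1}^N(L-2R-\nu D_j)\le\frac H2\sum_i(v_i-\nu)_++\frac{nL}2 .$$

*Proof:* See Appendix B.

On a cycle, data advance on two fronts, and successive messages from a fixed source may share one of them. We therefore choose the sources adaptively, so that both fronts stay separate.

**Proposition V.2 (Lower bound on cycles).** If $P=X$ is a cycle of length $L>2R$, every strategy has latency at least $(L-2R)/(2u)$.

*Proof:* See Appendix C.

## VI. Performance in Environments with a Profile

We assume (P1) throughout this section. The first two lemmas concern only the formula.

**Lemma VI.1 (Decay of scales).** For every $j$, we have $\sum_{k\ge j}w_k\rho_k\le C\rho_j$.

**Lemma VI.2 (Cost of one scale).** Let $\eta\le1$ and $\sigma\in(0,\infty]$, and let $K$ attain $\Phi(\sigma)<\infty$. Let $J$ be the first index with $S_J\ge\frac23S_K$, and put $b_k=\min(\rho_k,\sigma)/v_k$. Then:

- $(i)$ $b_k\le15\,\Phi(\sigma)$ for all $k\le J$;
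- $(ii)$ if $k\le J$, $\rho_k<\sigma$ and $4V_k<V_K$, then $b_k\le8\sum_{i:\,V_k<V_i\le4V_k}w_ia_i$;
- $(iii)$ $\Phi(2\sigma)\le C\,\Phi(\sigma)$.

*Proofs:* See Appendix D.

**Proposition VI.1 (Relay, Carry and Sweep).** Algorithm III.2 has latency at most $C\,\Phi(\sigma(R/(6\kappa)))$.

*Proof:* See Appendix E.

For the converse, we follow the data to a random destination. At each scale $\rho_k$ that the radii cannot bridge, either fast robots spend time of order $a_k$ approaching it, or slow robots spend that time completing the trip. The main step is to show that these costs add over the scales.

**Proposition VI.2 (Lower bound).** Under (P3), there is $\varepsilon=\varepsilon(\kappa)>0$ such that, if $\eta\le\varepsilon$, every strategy has latency at least $c\,\Phi(\sigma(R/\varepsilon))$.

*Proof:* See Appendix F.

## VII. Examples

### A. The Team Simulated in [1]

The speeds are $0.8,0.7,\dots,0.1$ m/s, with $L=1000$ m and $R=270$ m. On a segment, the optimal latency is about $1062$ s, with four robots moving and four parked. Moving all eight gives $1278$ s. On the cycle, no strategy beats $530$ s, and parking two robots guarantees $697$ s.

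### B. The Cost of Working on a Tour

Take $n$ robots of speed $v$ and radius $r$ serving the unit square, with $nr^2$ small. Corollary IV.1 gives $A^\star\asymp1/(nrv)$. A tour passing within $r$ of every point has length $L\ge c/r$. If data travel only along the tour, its antipodal points are separated by a delay of at least $(L/2-2nr)/v$. The one-dimensional abstraction thus loses a factor of at least $cn$.

### C. Teams Whose Capabilities Do Not Add

Take a grid of $l$ tasks in the unit square, and zero radii. The elementary lower bounds have orders $1/v_1$, for crossing the square, and $\sqrt l/V_n$, for visiting all tasks.

- For one robot of speed 1 and $l$ robots of speed $l^{-1/2}$, both bounds have order 1. Corollary IV.2 gives $A^\star\asymp l^{1/4}$.
- For $n=l$ and $v_k=k^{-\gamma}$, with fixed $0\le\gamma<1$, the $k$th summand has order $k^{\gamma-3/2}$. Hence $A^\star$ has order $1$ if $\gamma<1/2$, order $\log l$ if $\gamma=1/2$, and order $l^{\gamma-1/2}$ if $\gamma>1/2$. Neither elementary bound detects the logarithm.

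## VIII. Conclusions

On a segment, the partition of [1] is exactly optimal for latency once the robots slower than $u$ are parked. On a cycle it is asymptotically optimal as the number of moving robots grows. In uniform environments, a hierarchy of subteams achieves the bound of Theorem IV.3.

Three questions remain open. We have not determined the exact optimum on a cycle. For strongly clustered tasks, our formula is only an upper bound. Finally, Algorithm III.2 is centralized, and we do not know whether a local rule like that of [1] can reach its performance.

## Appendix A: Proof of Proposition II.1

$(a)$ Property (P3) is immediate. We prove (P2) for an arbitrary subset $P\subseteq X$.

Suppose $h(s)>0$. We claim that $B(x,\xi)$ lies in the $s$-neighborhood of a curve from $x$ of length at most $C_1g(\xi)/h(s)$. We may assume $s<\xi\le\operatorname{diam}X$.

For $s>0$, take a maximal subset of the ball that contains $x$ and has mutual distances greater than $s$. Comparing measures, it has at most $Cg(\xi)/g(s)$ points. The ball is connected, so joining points at distance at most $2s$ gives a connected graph. A walk around a spanning tree is the required curve. The case $s=0$ follows by the Arzelà–Ascoli theorem.

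Discard the indices with $\ell_ih(s_i)=0$, and define $\xi_i$ by $C_1g(\xi_i)=\ell_ih(s_i)$. In order of decreasing $\xi_i$, center a ball of radius $\xi_i$ at a task not yet covered. If a task remains uncovered at the end, then all $\xi_i<\operatorname{diam}X$ and the balls of radii $\xi_i/2$ are disjoint. This forces $\sum g(\xi_i)\le\kappa_0^2$. Thus (P2) holds for $\kappa>C_1\kappa_0^2$.

$(b)$ The box satisfies the hypothesis of $(a)$. Project the resulting curves onto $X$; the nearest-point projection is 1-Lipschitz and fixes $X$. This gives (P2). By John's theorem, $X$ contains an ellipsoid whose $d$-fold dilate contains $X$. So the box has volume at most $C\operatorname{vol}X$, and normalized volume on $X$ gives (P3).

$(c)$ Property (P1) is clear. For (P2), if the indices with $s_i\ge\delta$ contribute at least $\kappa/2$, apply the proof of $(a)$ in the cube. Otherwise $\sum\ell_i\ge\kappa l^{1-1/d}/2$. Any $l$ points of the cube lie on a path of length at most $C_dl^{1-1/d}$ [15]. For $\kappa\ge2C_d$, cut this path into pieces of lengths at most $\ell_i$, and trim each to start at a task.

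For (P3), join each point $x$ of the separated subset to another one by a path in the given set. Let $y(x,\zeta)$ be the first point of this path at distance $\zeta$ from $x$. Let $\mu$ be its law for uniform $x$ and uniform $\zeta\in[0,\theta\delta]$.

A ball of radius $\rho$ can contain $y(x,\zeta)$ for at most $C(1+\rho/\delta)^d$ points $x$. For each of them, $\zeta$ is confined to an interval of length $2\rho$. The ball therefore has measure at most $Cl^{-1}(1+\rho/\delta)^d\min(1,\rho/\delta)\le Cg(\rho)$. ∎

## Appendix B: Proofs of Proposition V.1 and Lemma V.1

*Proof of Proposition V.1.* Give a point of the $j$th region a phase $j-1+\psi$, where the zone of that region's robot contains the point after a fraction $\psi$ of a rightward crossing. Points of the parked chain have phase $k$. On a cycle, phases are taken modulo $k$.

Neighbors reach their common boundary simultaneously. So in each direction a chain of handovers passes every phase once every $2t_k$, and advances one unit of phase per time $t_k$. The delay is thus at most $2t_k$ plus $t_k$ times the phase distance. This distance is at most $k$ on a segment and at most $k/2$ on a cycle.

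On a segment, a message created at $0$ just after the first zone leaves waits almost $2t_k$. It then needs $kt_k$ to reach $L$. ∎

*Proof of Lemma V.1.* No robot carries two of the journeys at the same time. Otherwise we could follow the later-departing journey up to that time and the earlier one afterwards, contradicting the freshness of the earlier one.

Let $x$ be the source, and put $f_i(t)=\min(\operatorname{dist}(x,p_i(t)),L)$. Let $E_{ij}$ be the interval during which robot $i$ carries journey $j$. Each radius occurs at most twice in a journey, so
$$L-2R-\nu D_j\le\sum_i\int_{E_{ij}}(f_i'-\nu)\,dt .$$
For fixed $i$ these intervals are disjoint. Since $|f_i'|\le v_i$ and $0\le f_i\le L$,
$$\int_0^H(f_i'-\nu)_+\,dt\le\frac{(v_i-\nu)_+}{v_i}\int_0^H(f_i')_+\,dt\le\frac{(v_i-\nu)_+}{v_i}\cdot\frac{v_iH+L}2 .$$
Summing proves the lemma. ∎

## Appendix C: Proof of Proposition V.2

*Discretization.* Let the latency be $A<\infty$, and fix $\Delta>0$ with $2R+V_n\Delta<L$. For an integer $t\ge0$, let $Z_i(t)$ be the union of the zones of robot $i$ during $[t\Delta,(t+1)\Delta]$. It is an arc of length at most $2r_i+v_i\Delta$. It meets $Z_i(t+1)$, and $Z_i(t)\setminus Z_i(t+1)$ has length at most $v_i\Delta$.

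Unroll the cycle onto $\mathbb R$. The *blocks* of step $t$ are the components of the union of the lifted arcs $Z_i(t)$, together with the uncovered points as singletons. Say that $x$ *reaches* $y$ during $[t,t')$ if there are points $x=z_t,\dots,z_{t'}=y$ with $z_m,z_{m+1}$ in one block of step $m$.

The points reached from a given point form a compact interval containing it. So do the points that reach a given point. Put $M=\lfloor A/\Delta\rfloor+1$. Journeys lift to such sequences, so in $M$ steps every point reaches an interval of length at least $L$.

*Nested intervals.* Given a point $y_j$ and an integer $\beta_j\ge M$, let $U_j(t)$ be the set of points of $(y_j-L,y_j)$ that reach neither endpoint during $[t,\beta_j)$. It is an open interval, of length $L$ at $t=\beta_j$ and empty at $t=\beta_j-M$. Moreover, $U_j(t)$ is the union of the blocks of step $t$ contained in $U_j(t+1)$. Let $\alpha_j$ be the least $t$ for which it is nonempty.

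Start with $\beta_0=M$ and any $y_0$. Inductively, pick $x_j\in U_j(\alpha_j)$ and set $\beta_{j+1}=\alpha_j+M$. Choose $y_{j+1}$ so that $x_j$ reaches both $y_{j+1}-L$ and $y_{j+1}$ during $[\alpha_j,\beta_{j+1})$. Since $\alpha_j>\beta_j-M$, both sequences $\alpha_j$ and $\beta_j$ increase strictly.

Let $I_j(t)$ be the interval reached from $x_j$ during $[\alpha_j,t)$. Then
$$U_{j+1}(t)\subseteq I_j(t)\subseteq U_j(t)\qquad(\alpha_j\le t\le\beta_j). \tag{5}$$
The second inclusion holds because $x_j\in U_j(\alpha_j)$. For the first, $I_j(t)$ contains a point that goes on to reach $y_{j+1}-L$ and a point that goes on to reach $y_{j+1}$. These lie on opposite sides of $U_{j+1}(t)$, if it is nonempty.

*Shrinking of one interval.* View $U_j(t)$ as an arc of the cycle. For $t<\beta_j$, each $Z_i(t)$ is either inside $U_j(t)$ or disjoint from it. In the latter case, call robot $i$ *out* at $t$. No robot is out at $\beta_j$. A robot that is out at $t$ is also out at $t-1$, since its consecutive arcs meet.

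The set $U_j(t+1)\setminus U_j(t)$ is covered by the arcs $Z_i(t)$ of robots that are out at $t$. There are two kinds.

- Robots that are not out at $t+1$. Each robot is of this kind for at most one $t$, so their total contribution is at most $2R+V_n\Delta$.
- Robots that are out at $t+1$. Each covers a length of at most $v_i\Delta$ in $U_j(t+1)$, adjacent to its ends. The union of these pieces is covered by a set $G_j(t)$ of at most two such robots, whose arcs meet $U_j(t+1)$ without lying inside it.

Sum over $\alpha_j-1\le t<\beta_j$, bounding the second kind at $t=\alpha_j-1$ by $V_n\Delta$. This gives
$$L-2R-2V_n\Delta\le\Delta\sum_{t=\alpha_j}^{\beta_j-1}\Big(2u+\sum_{i\in G_j(t)}(v_i-u)_+\Big). \tag{6}$$

*Disjointness.* Let $j<j'$, $\alpha_{j'}\le t<\beta_j$ and $i\in G_{j'}(t)$. By (5), the arc $Z_i(t)$ meets $I_j(t+1)$, which is a union of blocks of step $t$. Hence $Z_i(t)\subseteq I_j(t+1)\subseteq U_j(t+1)$, and $i\notin G_j(t)$.

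Now sum (6) over $j=1,\dots,N$. We have $\sum_j(\beta_j-\alpha_j)=NM-(\alpha_N-\alpha_0)$. At most $\alpha_N-\alpha_0+M$ distinct steps occur. At each of them the inner sums total at most $2u$, by disjointness and (1). Therefore
$$N(L-2R-2V_n\Delta)\le2u\Delta(N+1)M .$$
Let $N\to\infty$, and then $\Delta\to0$. ∎

## Appendix D: Proofs of Lemmas VI.1 and VI.2

*Proof of Lemma VI.1.* For $k\ge j$ we have $g(\rho_j)/g(\rho_k)=w_j/w_k\ge V_k/V_j$. By (P1), $\rho_k\le2\rho_j(V_j/V_k)^\gamma$, with $\gamma=1/\log_2\kappa$. Comparison with an integral gives $\sum_{k\ge j}w_k(V_j/V_k)^\gamma\le1+1/\gamma$. ∎

*Proof of Lemma VI.2.* Fix $k\le J$. Put $s=\min(\rho_k,\sigma)$ and $W=v_k/g(s)$. Then $W\ge V_k$ and $Wh(s)=1/b_k$.

Suppose first that $V_K\le4W$. For every $r$ we have $h(r)\le h(s)+g(r)/s$. The choice of $J$ gives
$$\frac{S_K}3\le\sum_{i=k}^Kv_ih(r_i)\le V_Kh(s)+\frac{v_k\eta}s\le\frac5{b_k}.$$
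Hence $b_k\le15/S_K$.

Suppose instead that $V_K>4W$. The indices $i$ with $W<V_i\le4W$ satisfy $k<i<K$, and their total speed is at least $3W-v_k\ge2W$. Each has $w_i<g(s)$, so $\rho_i<s\le\sigma$ and $a_i\ge1/(4Wh(s))=b_k/4$. Their terms $w_ia_i$ therefore sum to at least $b_k/8$, and all of them occur in $\Phi(\sigma)$.

This proves $(i)$. It also proves $(ii)$, where $W=V_k$.

For $(iii)$, evaluate $\Phi(2\sigma)$ at the index $J$, noting that $1/S_J\le3/(2S_K)$. The new terms have $\sigma\le\rho_k<2\sigma$, so $a_k\le2b_k\le30\Phi(\sigma)$. Among them $w_k$, and hence $V_k$, varies by a factor of at most $\kappa$. Their weights $w_k$ thus sum to at most $\kappa$. ∎

## Appendix E: Proof of Proposition VI.1

Suppose the broadcast lasts a time $T$. A new message waits at most $2T$ for a backward run. This run takes it to a robot whose zone contains $o$ when the run ends. All such robots are then in contact, and the next forward run delivers the message to every task. So the latency is at most $4T$.

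If $S_1\ge S_K/3$, then $T\le3\kappa/S_K$ and we are done. Assume otherwise.

*Roles.* The sweepers have weight at least $(S_J-S_1)/6\ge S_K/18$. Since $g(r_i)\le1=g(\rho_1)$, all radii are at most $\rho_1$. So the relays have total radius at least $(R-4\rho_1)/6$.

Assign each robot to the last carrier at or before it in the speed order. Each carrier receives at most three robots. Hence the carriers among $1,\dots,k$ have total speed at least $V_k/3$.

*Relays.* Say that the *resolution* is $s$ when every task is within $s$ of an informed point. If $\sigma\le\rho_1$, then $R\ge6\kappa/h(\sigma)\ge12\rho_1$. The diameters of the relays then sum to at least $R/6\ge\kappa/h(\sigma)$, so they cover their curve and inform it at time 0.

If $\sigma>\rho_1$, then (P2) with one curve gives $\operatorname{diam}P\le(\kappa+2)\rho_1$. In both cases the initial resolution is $C\min(\rho_1,\sigma)$.

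*Passes.* By induction, the resolution before stage $j$ of Step 3 is $C\min(\rho_{k_j},\sigma)$. Before Step 4 it is $C\min(\rho_J,\sigma)$.

We have $V_{k_{j+1}}\le7V_{k_j}$. With $V_0=0$, the carriers of stage $j$ thus have total speed at least
$$V_{k_j}/3-V_{k_{j-1}}\ge V_{k_j}/6\ge V_{k_{j+1}}/42 .$$
Each has speed at least $v_{k_j}$, so reaching its curve takes at most $Cb_{k_j}$. By (4), following the curve takes at most $42\kappa a_{k_{j+1}}$. This equals $42\kappa b_{k_{j+1}}$ whenever the stage is executed. Likewise, Step 4 takes at most $Cb_J+18\kappa/S_K$, and it informs every task.

*Total time.* The executed stages, if any, are $j_0,\dots,p$ for some $j_0$. Lemma VI.2$(i)$ bounds $b_{k_{j_0}}$, $b_{k_p}$ and $b_J$ by $15\Phi(\sigma)$ each.

For $j_0<j<p$, we have $\rho_{k_j}<\sigma$ and $4V_{k_j}<V_{k_{j+1}}\le V_K$. Lemma VI.2$(ii)$ charges these $b_{k_j}$ to disjoint groups of terms of $\Phi(\sigma)$. Thus $T\le C\Phi(\sigma)$. ∎

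## Appendix F: Proof of Proposition VI.2

*The broadcast tree.* Let the latency be $A<\infty$, and release a message at a task $o$ at time 0. Ignore robots that do not receive it by time $A$. Let $\tau_i$ be the first time robot $i$ can hold it, and put $q_i=p_i(\tau_i)$. Give each robot a parent, either $o$ or a robot that informs it at time $\tau_i$. Breaking ties by the number of handovers makes this a tree.

The set $E$ of points reached by time $A$ is closed, path-connected, and contains $P$. Let $\mu$ be the measure on $E$ given by (P3).

For $x\in E$, take the robot of least index that delivers to $x$ by time $A$, and its first delivery time. The tree then defines a journey from $o$ to $x$. Let $T_i(x)$ be the time for which robot $i$ carries this journey, or zero if it is not used. A robot that is used starts carrying at $q_i$, whatever $x$ is. The averages $\bar T_i=\int T_i\,d\mu$ satisfy $\sum_i\bar T_i\le A$.

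*Tubes.* For $s>0$, the $s$-neighborhood of a curve of length $\ell$ is covered by at most $1+\ell/s$ balls of radius $2s$. Its measure is therefore at most
$$C\big(g(s)+\ell h(s)\big). \tag{7}$$
By continuity this also holds for $s=0$. Applied to all robots, it gives
$$1\le C_0(\eta+AS_n). \tag{8}$$

*One scale.* Fix $k$ and $\varepsilon\in(0,1)$. Call robot $i$ *fast* if $i<k$, and *slow* otherwise. Put
$$\rho=\varepsilon\rho_k,\qquad \vartheta_i=\varepsilon a_k(V_k/V_i)^{1/2}.$$
Call $x\in E$ *early* if $\sum_{i\ge k}v_iT_i(x)\le\rho$ and $T_i(x)\le\vartheta_i$ for all $i<k$.

Trace the journey backward from an early point $x$. Stop as soon as the radii of the slow robots encountered sum to at least $\rho$, or a fast robot or $o$ is encountered. Every slow robot encountered satisfies $\operatorname{dist}(x,q_i)\le3\rho+r_i$. There are four cases.

1. We stop at $o$. Then $x\in B(o,3\rho)$, which has measure at most $Cg(\rho)\le C\varepsilon$.
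2. We stop at a slow robot with $r_i>\rho$. Then $x\in B(q_i,4r_i)$. These balls have total measure at most $C\eta$.
3. We stop at a slow robot with $r_i\le\rho$. Then $\sum_jr_j\mathbf 1[x\in B(q_j,4\rho)]\ge\rho$. By Markov's inequality, such points have measure at most $CRh(\rho)\le CR/\Lambda_k$.
4. We stop at a fast robot $i$. Then $x$ is within $3\rho+r_i$ of the curve $p_i([\tau_i,\tau_i+\min(\vartheta_i,A)])$.

By (7) and (P1), the points in Case 4 have measure at most
$$C\Big(kg(\rho)+\eta+h(\rho)\sum_{i<k}v_i\vartheta_i+AS_{k-1}\Big),$$
where $S_0=0$. Here $kg(\rho)\le\varepsilon kw_k\le\varepsilon$. Since $\sum_{i<k}v_iV_i^{-1/2}\le2V_k^{1/2}$, the third term is at most $2\varepsilon a_kV_k/\Lambda_k=2\varepsilon$.

After enlarging $C_0=C_0(\kappa)\ge1$, we obtain
$$\mu(\text{early})\le C_0\big(\varepsilon+\eta+R/\Lambda_k+AS_{k-1}\big).$$
Fix $\varepsilon=1/(8C_0)$ and assume $\eta\le\varepsilon$. By (8), there is a least $K$ with $AS_K\ge\varepsilon$. Let
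$$\mathcal K=\{k\le K:\Lambda_k>R/\varepsilon\}.$$
For $k\in\mathcal K$, the early points have measure at most $1/2$. Markov's inequality then gives
$$\frac12\le\frac1\rho\sum_{i\ge k}v_i\bar T_i+\sum_{i<k}\frac{\bar T_i}{\vartheta_i}.$$
Equivalently,
$$\frac{\varepsilon a_k}2\le X_k+Y_k,\qquad X_k=\sum_{i\ge k}\frac{v_i}{v_k}\bar T_i,\qquad Y_k=\sum_{i<k}\Big(\frac{V_i}{V_k}\Big)^{1/2}\bar T_i. \tag{9}$$

*Adding the scales.* First,
$$\sum_kw_kY_k=\sum_i\bar T_iV_i^{1/2}\sum_{k>i}v_kV_k^{-3/2}\le2A .$$
So the indices $k\in\mathcal K$ with $Y_k\ge\varepsilon a_k/4$ contribute at most $8A/\varepsilon$ to $\sum w_ka_k$.

By (9), the other indices of $\mathcal K$ have $X_k\ge\varepsilon a_k/4$. Group them by the value of $\lfloor\log_2(v_1/v_k)\rfloor$. If $j$ is the first index of a group, Lemma VI.1 bounds the group's contribution by
$$\frac2{v_j}\sum_{k\ge j}w_k\rho_k\le Ca_j\le CX_j .$$
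These first indices lie in distinct dyadic speed classes. Summing over them only,
$$\sum_jX_j=\sum_i\bar T_i\sum_{j\le i}\frac{v_i}{v_j}\le3A .$$
Together with $1/S_K\le A/\varepsilon$, this yields
$$\Phi(\sigma(R/\varepsilon))\le\frac1{S_K}+\sum_{k\in\mathcal K}w_ka_k\le CA .\qquad∎$$

## Appendix G: Proofs of the Main Results

*Proof of Theorem IV.1.* Proposition V.1 gives the upper bound in $(i)$. For the lower bound, take a strategy of finite latency $A$ and two tasks at distance $L$. Fix $\varepsilon>0$ and put $\tau_0=0$.

Among the journeys from the first task to the second that arrive by $\tau_{j-1}+\varepsilon+A$, choose one with the latest departure time $\tau_j$. It is fresh, and $\tau_j\ge\tau_{j-1}+\varepsilon$. It lasts at most $A+\varepsilon-(\tau_j-\tau_{j-1})$.

Apply Lemma V.1 to the first $N$ journeys, with $\nu=u$ and $H=\tau_N+A$. By (1),
$$N\big(L-2R-u(A+\varepsilon)\big)+u\tau_N\le u(\tau_N+A)+nL/2 .$$
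Letting $N\to\infty$ and then $\varepsilon\to0$ gives $A\ge(L-2R)/u$, which proves $(i)$.

The number $u$ is the unique solution of $\sum(v_i-u)_+=2u$. The value $V_n/(n+2)$ solves this equation exactly when it is at most $v_n$. This proves $(ii)$.

The bound in $(iii)$ is Lemma V.1 with $\nu=0$. Under Algorithm III.1 with $k=n$, each visit to $0$ starts a fresh journey. ∎

*Proof of Theorem IV.2.* The two bounds follow from Propositions V.1 and V.2. If $k^\star$ is even, the choice $k=k^\star$ gives the ratio $(k^\star+4)/(k^\star+2)$. With Theorem IV.1$(ii)$, this proves the last assertion.

If $k^\star$ is odd, take $k=k^\star-1$ and use $V_k\ge kV_{k^\star}/k^\star$. The ratio is at most
$$\frac{k^\star(k^\star+3)}{(k^\star-1)(k^\star+2)}\le\frac{k^\star+1}{k^\star-1}.\qquad∎$$

*Proof of Theorem IV.3.* Combine Propositions VI.1 and VI.2 with (3), and use that $F$ is nonincreasing. If $S_n=0$, then $F=\infty$, and $A^\star=\infty$ by (8). ∎

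*Proof of Corollary IV.1.* Here $h(\rho)=\rho^{d-1}$, and we may assume $S_n>0$. The lower bound follows from $F\ge1/S_n$.

For the upper bound, let $K$ be the first index with $S_K\ge S_n/2$. Hölder's inequality and $\sum r_i^d\le1$ give
$$S_n/2\le v_K\sum_ir_i^{d-1}\le v_KR^{1/(d-1)} .$$
So $\sigma=\sigma(cR)=(cR)^{-1/(d-1)}$ satisfies $\sigma/v_K\le C/S_n$. By (3) and Lemma VI.1,
$$F(cR)\le\frac2{S_n}+\frac1{v_K}\sum_{k:\,\rho_k<\sigma}w_k\rho_k\le\frac C{S_n}.\qquad∎$$

*Proof of Corollary IV.2.* For the profile of Proposition II.1$(c)$, the displayed expression is $F(R)$. By Theorem IV.3, it suffices to show $F(cR)\asymp F(CR)$. This is trivial if $R=0$.

Otherwise, $R\delta^{d-1}\le\eta$, so $2CR<\delta^{1-d}$ when $\eta$ is small enough. Then $\sigma(z)=z^{-1/(d-1)}$ for $cR\le z\le2CR$, and these values differ by a bounded factor. The claim follows from (3) and a bounded number of applications of Lemma VI.2$(iii)$. ∎
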